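# Less Noise Needs Secure Computation: Accurate Private Distributed Learning Implies Infinitely-Often Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ data owners train a model with differential privacy, sampling the noise inside a secure computation divides its variance by $m$, even if all owners but one collude. We show that this saving requires oblivious transfer, the primitive that is complete for secure computation. Our results concern tasks of fixed size as the security parameter grows. The oblivious transfer we obtain is secure against semi-honest uniform adversaries for infinitely many security parameters, and we call it io-OT.

If io-OT does not exist, then three limits hold for efficient protocols, whatever other cryptography they use. First, for $G$-Lipschitz, $\lambda$-strongly convex empirical risk minimization on $n$ evenly divided records in dimension $d$, the worst-case excess risk is $\Omega\big(\frac{G^2}{\lambda}\min\{1,\frac{md}{n^2\epsilon^2}\}\big)$ when $\epsilon\le1$ and $\delta\le\epsilon^2/(2d)$. Up to logarithmic factors, this is the rate of adding noise locally. Second, with one bit per party and negligible $\delta$, no protocol beats randomized response by any constant amount, for any function. Third, every constant-round protocol has an information-theoretic counterpart with the same privacy and the same limiting output distribution. The main tool is a new criterion: a protocol yields io-OT unless the projections onto what its two sides can efficiently compute commute.

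## 1 Introduction

Organizations that train a joint model on sensitive data must decide who adds the privacy noise. If each of $m$ parties perturbs its own contribution, the model carries $m$ copies of the noise. If $h$ parties are known to be honest, each party can add a $1/h$ share of the variance and the contributions can be summed securely [7]. This leaves $m/h$ copies. Jayaraman, Wang, Evans and Gu [17] instead sample the noise inside a general multi-party computation (MPC). Their output perturbation and gradient perturbation methods carry a single copy, and protect a party even when everyone else colludes.

The last option is expensive. Noise generation dominates the circuit cost in [17], and its cost remains a concern in current systems [3]. It also uses a stronger tool. A secure sum needs only private channels, whereas general MPC with a dishonest majority needs oblivious transfer (OT). This raises the converse of the question answered in [17]: could a protocol obtain the same accuracy, or some part of the improvement, from weaker cryptography?

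Against unbounded adversaries the limits are well understood. Summation has error $\Omega(\sqrt m)$ [1, 4], and Lowy and Razaviyayn [21] prove corresponding bounds for convex learning. Kairouz, Oh and Viswanath [18] show that randomized response is optimal when each party holds one bit. Such bounds rest on the fact that independent inputs remain independent given the transcript [22]. This fact is useless for an encrypted transcript, which may determine every input.

For computational privacy [23], work on necessary assumptions has concentrated on two parties and on particular functions. Goyal et al. [11] showed that exceeding the information-theoretic accuracy for Boolean functions requires one-way functions. Khurana, Maji and Sahai [19] ruled out black-box constructions of optimally accurate protocols from key agreement. Goyal et al. [10] asked whether OT is necessary, and proved that it is for computing XOR with nearly optimal accuracy. An advantage for XOR of a sufficiently large multiple of $\epsilon^2$ implies infinitely-often key agreement [15], and in fact OT [12]. For the inner product of $n$-bit vectors, error a small multiple of $\sqrt n$ implies key agreement [13], and error of order $n^{1/6}$ implies OT [14]. We know of no earlier result that derives OT from a multi-party summation or learning protocol whose error is well above that of a trusted curator.

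In this paper we show that, without io-OT, the independence property behind the information-theoretic bounds also holds for computationally private protocols. This gives lower bounds for every fixed number of parties, and exact thresholds when the inputs are bits.

### 1.1 Contributions

**A Criterion for Oblivious Transfer.** To each side of a protocol we associate the orthogonal projection onto the quantities it can efficiently compute, in a limit over security parameters. If the two projections do not commute, then io-OT exists (Theorem 3.1). If io-OT does not exist, it follows that every computationally private protocol is, in the limit, a statistically private mechanism whose likelihood factors over the parties (Theorem 3.2).

**Exact Thresholds for Bits.** With one bit per party and negligible $\delta$, any constant improvement on randomized response implies io-OT (Theorem 3.3). For two-party XOR the threshold is exactly $\frac12+\frac12\tanh^2(\epsilon/2)$.

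**A Converse for Distributed Learning.** Without io-OT, empirical risk minimization with $h\le m/2$ honest parties must pay the factor $m/h$ that noise generation inside MPC avoids (Theorem 3.5). This holds for $\epsilon\le1$ and $\delta\le\epsilon^2/(2d)$, with no restriction on rounds.

**Simulation of Constant-Round Protocols.** Without io-OT, cryptography gives a constant-round protocol no limiting accuracy advantage on any finite task, when all parties but one may collude (Theorem 3.6).

Two restrictions apply throughout. The task parameters, including $m,n,d$ and $\epsilon$, are fixed while the security parameter grows. The resulting OT is secure on an infinite set of security parameters and against uniform adversaries, like the key agreement in [15]. The XOR result of [12] needs a larger advantage than ours, but it gives OT for all security parameters and allows $\epsilon$ to vanish.

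## 2 Background on Differential Privacy and Oblivious Transfer

**Notation:** There are $m\ge2$ parties. Party $j$ holds an input $x_j\in\mathcal X_j$ consisting of a fixed number of records, each a bit string of fixed length. Two input vectors are *neighbors at $j$* if they differ in one record of party $j$. We write $-j$ for $[m]\setminus\{j\}$ and $\kappa$ for the security parameter. *Efficient* means uniform polynomial time in $\kappa$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the $L^2$ norm of a scalar random variable.

### 2.1 Differential Privacy

**Definition 2.1.** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$.

**Definition 2.2.** A mechanism $M$ is a *product mechanism* if $M(x)$ has a density $z\mapsto\prod_jL_j(z,x_j)$, with each $L_j\ge0$, with respect to a probability measure that does not depend on $x$.

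By Bayes' rule, independent inputs remain independent given the output of a product mechanism.

For $\epsilon>0$ put $\beta=\tanh(\epsilon/2)$. *Randomized response* maps $x\in\{\pm1\}^m$ to independent signs $r_1,\dots,r_m$ with $\mathbb E r_j=\beta x_j$. It is an $(\epsilon,0)$-DP product mechanism.

### 2.2 Multi-Party Protocols and Oblivious Transfer

Parties are semi-honest and efficient. They have private channels and a broadcast channel, but no trusted setup. All parties obtain the same output $y$. The view $V_S$ of a set $S$ consists of its inputs, its random tapes and the messages it receives.

We take the random tapes to be infinite. An efficient algorithm reads only a polynomial prefix of each tape, so later cells supply fresh coins. Algorithms applied to views may therefore be taken to be deterministic. A *test of $S$* is a clocked polynomial-time machine that maps $(1^\kappa,V_S)$ to $\{0,1\}$.

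**Definition 2.3.** Let $K_0\subseteq\mathbb N$ be infinite. A protocol is *$(\epsilon,\delta)$-private on $K_0$ with $h$ honest parties* if

$$\limsup_{\kappa\in K_0}\Big(\Pr_x[D=1]-e^\epsilon\Pr_{x'}[D=1]\Big)\le\delta$$

for every $S$ with $|S|\le m-h$, every test $D$ of $S$, and all $x,x'$ that are neighbors at some $j\notin S$. When $h$ is not mentioned, $h=1$.

The standard definitions of computational differential privacy [23] imply this one. A negligible additive term corresponds to $\delta=0$.

**Definition 2.4.** Consider an efficient two-party protocol without inputs, in which Alice outputs $X_0,X_1\in\{\pm1\}$ and Bob outputs $c\in\{0,1\}$ and $Y\in\{\pm1\}$. It is a *$\tau$-weak OT on $K$* if, for every efficient $\pm1$-valued $D$ and all large $\kappa\in K$, each of

$$\Pr[Y\ne X_c],\qquad \big|\mathbb E[D(V_{\rm Alice})(-1)^c]\big|,\qquad \big|\mathbb E[D(V_{\rm Bob})X_{1-c}]\big|$$

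is at most $\tau$. It is an *OT on $K$* if these quantities are negligible on $K$. We say that *io-OT exists* if there is an OT on some infinite $K$.

**Lemma 2.1** (Wullschleger [25]). *There is an absolute constant $\tau_0>0$ such that a $\tau_0$-weak OT on $K$ yields an OT on $K$.*

This is the computational amplification theorem of [25], specialized to small constant errors. The definition there also tells the adversary whether $Y=X_c$. That adds at most $2\tau$ to an advantage and is absorbed into $\tau_0$. The reduction is uniform and black-box and keeps $\kappa$ fixed, so it applies on any set $K$.

## 3 Multi-Party Learning without Oblivious Transfer

We first prove a structure theorem, and then apply it to bits, to empirical risk minimization, and to constant-round protocols.

### 3.1 What Efficient Parties Know

Run a protocol $\Pi$ on independent uniform inputs. There are countably many pairs consisting of a set $S$ and a test of $S$. The outcomes of all these tests form a random point of the compact metric space $\Omega=\{0,1\}^{\mathbb N}$. Hence every infinite $K_0$ has an infinite subset $K$ along which the law of this point converges weakly to a law $P$. We call $(\Omega,P)$ the *limit space of $\Pi$ along $K$*.

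Let $\mathcal F_S$ be the completed $\sigma$-algebra generated by the tests of $S$, and let $E_S=\mathbb E_P[\,\cdot\mid\mathcal F_S]$. This is an orthogonal projection on $L^2(P)$. If $S\subseteq S'$, then $\mathcal F_S\subseteq\mathcal F_{S'}$.

An *efficient function of $S$* is a polynomial-time function of $(1^\kappa,V_S)$ with a fixed finite range, whose elements may be labels for arbitrary real numbers. The indicators of its values are tests, so it defines a random variable on $\Omega$. We use two facts.

- The joint law of finitely many efficient functions converges along $K$ to their joint law under $P$, because cylinder sets are both open and closed.
- Real-valued efficient functions of $S$ are dense in $L^2(\mathcal F_S)$, because tests of $S$ are closed under Boolean operations.

Thus $E_Sf$ is the limit of increasingly good efficient predictions of $f$ by the coalition $S$.

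**Theorem 3.1.** *Partition the parties into nonempty sets $A$ and $B$. If $E_AE_B\ne E_BE_A$ on the limit space along $K$, then there is an OT on $K$.*

The proof is in Appendix A.1. Projections that do not commute have an approximate pair of singular functions with singular value $\rho\in(0,1)$. Each side sums its function over many executions, which gives nearly Gaussian variables with correlation $\rho$. Because the functions form a singular pair, each sum contains essentially everything that its owner can efficiently learn about the other sum. The parties then extract OT by discarding most outcomes.

The theorem is a computational analogue of the completeness of nontrivial noisy correlations [5, 6, 20]. The passage to Gaussians goes back to Witsenhausen [24], and OT from an ideal Gaussian channel is known [16]. The use of nearly optimal efficient predictors along a subsequence follows Haitner et al. [15], who obtain a dichotomy for key agreement.

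**Theorem 3.2.** *Suppose io-OT does not exist. Let $\Pi$ have a fixed finite output set and be $(\epsilon,\delta)$-private on $K_0$. Then there are an infinite $K\subseteq K_0$, an $(\epsilon,\delta)$-DP product mechanism $M$, and a function $\phi$ such that, for every input $x$, the output of $\Pi$ converges in distribution along $K$ to $\phi(M(x))$.*

*Proof.* Take a limit space along some $K\subseteq K_0$. For $v\in\mathcal X_j$, let $p_j(v)=P(x_j=v\mid\mathcal F_{-j})$. By Theorem 3.1,

$$p_j(v)=E_{-j}E_j\mathbf 1\{x_j=v\}=E_jE_{-j}\mathbf 1\{x_j=v\}.$$

So $p_j$ is measurable with respect to both $\mathcal F_{-j}$ and $\mathcal F_j$. In words, party $j$ knows what the others believe about its input. Since $\mathcal F_l\subseteq\mathcal F_{-j}$ for $l\ne j$, the vector $Z=(y,p_1,\dots,p_m)$ is $\mathcal F_{-j}$-measurable for every $j$.

For every Borel set $E$ and every input vector $u$,

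$$P(Z\in E,\ x=u)=\mathbb E\Big[\mathbf 1\{Z\in E\}\prod_j\mathbf 1\{x_j=u_j\}\Big]=\mathbb E\Big[\mathbf 1\{Z\in E\}\prod_jp_j(u_j)\Big].\tag{1}$$

To obtain the second equality, replace the indicators one at a time. When the $j$th is replaced, all the other factors are $\mathcal F_{-j}$-measurable.

Let $M(u)$ have the law of $Z$ given $x=u$, and let $\phi$ return the first component. By (1), $M(u)$ has density $\prod_j|\mathcal X_j|\,p_j(u_j)$ with respect to the law of $Z$. So $M$ is a product mechanism, and $\phi(M(u))$ has the limiting output distribution.

Finally, let $u,u'$ be neighbors at $j$. Definition 2.3 gives $P(E\mid x=u)\le e^\epsilon P(E\mid x=u')+\delta$ whenever $E$ is the event that a test of $-j$ accepts. Such events approximate every event of $\mathcal F_{-j}$ in $P$-measure, so the inequality holds on all of $\mathcal F_{-j}$. Hence $M$ is $(\epsilon,\delta)$-DP. $\square$

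### 3.2 Aggregation of Bits

**Theorem 3.3.** *Suppose io-OT does not exist. Let each party hold one sign, and let $\Pi$ have a fixed finite output set and be $(\epsilon,0)$-private on $K_0$, where $\epsilon>0$. Then, along an infinite subset of $K_0$ and for every input, the output of $\Pi$ converges in distribution to that of one fixed post-processing of randomized response.*

*Proof.* Take $M$ from Theorem 3.2. The remaining step is a form of the optimality argument of [18]. Let $Q$ be the law of $M$ on uniform inputs, and let $b_j=\mathbb E[x_j\mid M]$. By conditional independence, $M(x)$ has density $\prod_j(1+x_jb_j)$ with respect to $Q$. Privacy gives $1\pm b_j\le e^\epsilon(1\mp b_j)$, so $|b_j|\le\beta$ almost surely.

The multilinear polynomial $x\mapsto\int\prod_j(1+x_jb_j)\,dQ$ equals 1 on $\{\pm1\}^m$, and hence on $\mathbb R^m$. Therefore

$$Q_r=\prod_j(1+r_jb_j/\beta)\cdot Q$$

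is a probability measure for every $r\in\{\pm1\}^m$. If $r$ is the randomized response to $x$, then the average of $Q_r$ is $\prod_j(1+x_jb_j)\cdot Q$, which is the law of $M(x)$. The required post-processing samples from $Q_r$ and applies $\phi$. $\square$

**Corollary 3.4.** *Fix $m\ge2$ and $\epsilon>0$. Suppose a protocol with one sign per party is $(\epsilon,0)$-private on an infinite set. Suppose also that, for some constant $\gamma>0$, one of the following holds on that set for uniform inputs:*

$$\text{(a)}\quad\mathbb E\Big(y-\sum_jx_j\Big)^2\le m(1-\beta^2)-\gamma,\qquad\quad\text{(b)}\quad\Pr\Big[y=\prod_jx_j\Big]\ge\frac{1+\beta^m}2+\gamma.$$

*Then io-OT exists. Randomized response attains both bounds with $\gamma=0$. Conversely, if io-OT exists and $m>2/\beta^2$, then such a protocol satisfying (a) exists.*

*Proof.* Given the randomized response $r$, the inputs are independent with means $\beta r_j$. So the least mean squared error for the sum is $m(1-\beta^2)$, and the greatest success probability for the product is $(1+\beta^m)/2$. Now apply Theorem 3.3. In case (a), first clip $y$ to $[-m,m]$ and round it to a sufficiently fine finite grid.

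For the converse, OT on $K$ allows semi-honest secure evaluation, on $K$, of any efficient randomized function against any coalition [9]. Evaluate $\sum_jx_j+2\xi$, clipped to $[-m,m]$, where $\Pr[\xi=i]\propto e^{-\epsilon|i|}$ for $i\in\mathbb Z$. This mechanism is $(\epsilon,0)$-DP, and its mean squared error is at most $2(1-\beta^2)/\beta^2<m(1-\beta^2)$. The strict inequality lets us replace $e^{-\epsilon}$ by a slightly larger rational number and sample with negligible error. $\square$

### 3.3 Empirical Risk Minimization

Let each party hold $k$ records, so that $n=mk$. Consider

$$J(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i)+\frac\lambda2\|\theta\|^2,\qquad \ell(\theta,z)=-G\langle\theta,z\rangle,\qquad z_i\in\{\pm1/\sqrt d\}^d,\tag{2}$$

with minimizer $\theta^*\in\mathbb R^d$. The records lie in the unit ball, the loss is convex, smooth and $G$-Lipschitz, and $J$ is $\lambda$-strongly convex. So (2) belongs to the class studied in [17].

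**Theorem 3.5.** *Fix $m,k,d$, an integer $1\le h\le m/2$, rational $G,\lambda>0$, and $0<\epsilon\le1$, $0\le\delta\le\epsilon^2/(2d)$. Suppose a protocol for (2) is $(\epsilon,\delta)$-private on $K_0$ with $h$ honest parties. Suppose that for every $\kappa\in K_0$ and every data set, its output satisfies*

$$\mathbb E[J(\theta)]-J(\theta^*)\le C_1\frac{G^2}{\lambda}\min\Big\{1,\ \frac mh\cdot\frac{d}{n^2\epsilon^2}\Big\},$$

*where $C_1=10^{-5}$. Then io-OT exists.*

Appendix A.2 proves this by combining Theorem 3.2 with a lower bound for product mechanisms.

### 3.4 Constant-Round Protocols

A product mechanism need not arise as the transcript of a protocol. When the number of rounds is constant, however, we can recover a protocol.

Say that $\Pi$ has a *fixed schedule* if it consists of $R$ turns, and in each turn one designated party sends messages of arbitrary polynomial length. Neither $R$ nor the order of speakers may depend on $\kappa$. Every constant-round protocol can be put in this form.

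**Theorem 3.6.** *Under the hypotheses of Theorem 3.2, suppose also that $\Pi$ has a fixed schedule. Then there is a broadcast protocol with the same schedule, whose messages are real vectors and whose entire transcript is $(\epsilon,\delta)$-DP. Along an infinite subset of $K_0$ and for every input, the output of $\Pi$ converges in distribution to that of one fixed post-processing of this transcript.*

The proof is in Appendix A.3. In the new protocol, each speaker announces what the other parties would now believe about its input.

## 4 Comparison with Known Protocols

Problem (2) can be solved with one noisy sum. The Gaussian mechanism gives excess risk $O\big(G^2d\log(1/\delta)/(\lambda n^2\epsilon^2)\big)$ for each copy of the noise. Table 1 compares the three ways of generating that noise with our lower bound.

Table 1: Excess risk on (2), in units of $G^2d/(\lambda n^2\epsilon^2)$. The parameters are as in Theorem 3.5, with $\delta>0$ and $md\le hn^2\epsilon^2$.

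| Method | Resource | Excess risk |
|---|---|---|
| Local noise | none | $O(m\log(1/\delta))$ |
| Noise shares and a secure sum [7] | private channels | $O((m/h)\log(1/\delta))$ |
| Noise sampled inside MPC [17] | OT | $O(\log(1/\delta))$ |
| Any protocol, if io-OT does not exist | any other cryptography | $\Omega(m/h)$ |

Without io-OT, noise shares are therefore optimal on this problem up to a factor $O(\log(1/\delta))$, for every $h\le m/2$. Once $m/h$ exceeds a large multiple of $\log(1/\delta)$, any protocol that matches the accuracy of noise sampled inside MPC can itself be used to build general MPC, on an infinite set of security parameters.

A family of protocols that takes the task size and $\kappa$ as separate parameters, as MPC-based protocols do, needs to beat our bound at only one fixed size. The results also cover summation with $m=m(\kappa)\to\infty$, constant $\epsilon$, negligible $\delta$ and bounded worst-case mean squared error. To see this, choose a large constant $m_0$, fix all inputs after the first $m_0$, let party $m_0$ run the remaining parties, and apply Corollary 3.4.

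## 5 Conclusions

For tasks of fixed size, removing the factor $m$ in the noise variance requires oblivious transfer, at least for infinitely many security parameters. For one-bit inputs and negligible $\delta$, every constant improvement on randomized response requires it. The reason is that, in the absence of io-OT, each party can compute what the others believe about its data, and this forces the likelihood to factor.

Three questions remain open. Can the conclusion be strengthened to OT for all security parameters? Does it hold when $m$ is tied to $\kappa$ and the summation error is unbounded but $o(\sqrt m)$? Does Theorem 3.6 extend, approximately, to polynomially many rounds when the inputs are not single bits?

## References

[1] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO, 2008.

[2] T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.

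[3] F. Capano, J. Böhler, B. Weggenmann. SoK: Enhancing cryptographic collaborative learning with differential privacy. arXiv:2601.09460, 2026.

[4] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA, 2012.

[5] C. Crépeau, J. Kilian. Achieving oblivious transfer using weakened security assumptions. FOCS, 1988.

[6] C. Crépeau, K. Morozov, S. Wolf. Efficient unconditional oblivious transfer from almost any noisy channel. SCN, 2004.

[7] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.

[8] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[9] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC, 1987.

[10] V. Goyal, D. Khurana, I. Mironov, O. Pandey, A. Sahai. Do distributed differentially-private protocols require oblivious transfer? ICALP, 2016.

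[11] V. Goyal, I. Mironov, O. Pandey, A. Sahai. Accuracy-privacy tradeoffs for two-party differentially private protocols. CRYPTO, 2013.

[12] I. Haitner, N. Mazor, R. Shaltiel, J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. TCC, 2019.

[13] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC, 2022.

[14] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. Preprint, 2025.

[15] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. FOCS, 2018.

[16] M. Isaka. Oblivious transfer from the additive white Gaussian noise channel. IEICE Transactions on Fundamentals, 2010.

[17] B. Jayaraman, L. Wang, D. Evans, Q. Gu. Distributed learning without distress: Privacy-preserving empirical risk minimization. NeurIPS, 2018.

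[18] P. Kairouz, S. Oh, P. Viswanath. Secure multi-party differential privacy. NeurIPS, 2015.

[19] D. Khurana, H. K. Maji, A. Sahai. Black-box separations for differentially private protocols. ASIACRYPT, 2014.

[20] J. Kilian. More general completeness theorems for secure two-party computation. STOC, 2000.

[21] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR, 2023.

[22] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[23] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO, 2009.

[24] H. S. Witsenhausen. On sequences of pairs of dependent random variables. SIAM Journal on Applied Mathematics, 1975.

[25] J. Wullschleger. Oblivious-transfer amplification. EUROCRYPT, 2007.

# A Proofs of the Main Theorems

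## A.1 Proof of Theorem 3.1

Alice runs the parties in $A$ and Bob runs those in $B$, each choosing uniform inputs for them. Their views are $V_A$ and $V_B$. Superscripts index independent executions. We need three lemmas, of which the first two take place entirely in the limit space.

**Lemma A.1.** *If $E_AE_B\ne E_BE_A$, there is a $\rho\in(0,1)$ with the following property. For every $\eta>0$, there are efficient functions $f$ of $A$ and $g$ of $B$, each with mean 0 and variance 1 under $P$, such that*

$$\|E_Bf-\rho g\|\le\eta,\qquad\|E_Ag-\rho f\|\le\eta.$$

*Proof.* Both projections fix constants and preserve the mean-zero subspace, so they fail to commute on that subspace. We work there. The operator $T=E_AE_BE_A$ is self-adjoint, with spectrum in $[0,1]$. The operator $\Gamma=(I-E_A)E_BE_A$ satisfies $\Gamma^*\Gamma=T-T^2$.

If the spectrum of $T$ were contained in $\{0,1\}$, then $T=T^2$ and $\Gamma=0$. Then $E_BE_A=T$ would be self-adjoint, and the projections would commute. So the spectrum contains some $\rho^2\in(0,1)$, and there are unit vectors $f_i$ with $\|Tf_i-\rho^2f_i\|\to0$.

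Since $Tf_i$ is $\mathcal F_A$-measurable, $\|f_i-E_Af_i\|\to0$. We may therefore take $f_i$ to be $\mathcal F_A$-measurable. Then $\|E_Bf_i\|^2=\langle f_i,Tf_i\rangle\to\rho^2$. With $g_i=E_Bf_i/\|E_Bf_i\|$, we get

$$\|E_Bf_i-\rho g_i\|\to0,\qquad \|E_Ag_i-\rho f_i\|=\Big\|\frac{Tf_i}{\|E_Bf_i\|}-\rho f_i\Big\|\to0.$$

Finally, approximate $f_i$ and $g_i$ in $L^2$ by efficient functions, and recenter and rescale them. $\square$

Put $\sigma^2=1-\rho^2$. For $N$ independent executions, define

$$U=N^{-1/2}\sum_{i=1}^Nf^i,\qquad W=N^{-1/2}\sum_{i=1}^Ng^i.$$

**Lemma A.2.** *There is a sequence of triples $(f,g,N)$, with $f$ and $g$ efficient, along which the following hold under $P^{\otimes N}$.*

1. *Each of $U$ and $W$ converges in distribution to $\mathcal N(0,1)$.*
2. *The Kolmogorov distance between $\mathcal N(\rho U,\sigma^2)$ and the conditional law of $W$ given $\mathcal F_A^{\otimes N}$ tends to 0 in probability.*
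3. *The same holds for $\mathcal N(\rho W,\sigma^2)$ and the conditional law of $U$ given $\mathcal F_B^{\otimes N}$.*

*Proof.* Fix $\eta<1-\rho$ and take $f,g$ from Lemma A.1. They are bounded, since their ranges are finite.

Given $\mathcal F_A^{\otimes N}$, the variables $g^i$ are independent, with means $(E_Ag)^i$. By the law of large numbers, the average of their conditional variances tends to $\sigma_\eta^2=1-\|E_Ag\|^2>0$. By the Berry–Esseen theorem, the Kolmogorov distance between the conditional law of $W$ and

$$\mathcal N\Big(N^{-1/2}\sum_i(E_Ag)^i,\ \sigma_\eta^2\Big)$$

tends to 0 in probability as $N\to\infty$.

The mean of this normal law differs from $\rho U$ by $N^{-1/2}\sum_i(E_Ag-\rho f)^i$. The summands are independent and centered, so this difference has $L^2$ norm at most $\eta$ for every $N$. Also $\sigma_\eta\to\sigma$ as $\eta\to0$.

The same argument applies with the two sides exchanged. Now let $\eta\to0$, choosing $N$ large enough for each $\eta$. Part 1 follows from the ordinary central limit theorem. $\square$

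The next lemma transfers security from the limit space to real executions.

**Lemma A.3.** *Let $f$ and $g$ be efficient functions of $A$ and $B$, let $N$ be fixed, and let $\psi\in\{-1,0,1\}$ be a function of $(f^1,g^1,\dots,f^N,g^N)$. For every efficient $\pm1$-valued $D$,*

$$\limsup_{\kappa\in K}\big|\mathbb E[D(V_A^1,\dots,V_A^N)\,\psi]\big|\le\mathbb E_{P^{\otimes N}}\big|\mathbb E[\psi\mid\mathcal F_A^{\otimes N}]\big|.$$

*The same holds with $B$ in place of $A$.*

*Proof.* Fix $\eta>0$. There is an efficient function $q$ of $A$, whose values are dyadic probability vectors on the range of $g$, such that

$$\mathbb E_P\sum_v\big|q_v-P(g=v\mid\mathcal F_A)\big|\le\eta.\tag{3}$$

To construct it, approximate the conditional law by a simple function with dyadic values, and then approximate its level sets by tests. Let $\tilde g$ be drawn from $q(V_A)$ with independent coins.

Let $D'(V_A,v)\in\{-1,0,1\}$ be efficient. Then

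$$\mathbb ED'(V_A,g)-\mathbb ED'(V_A,\tilde g)=\sum_v\mathbb E\big[D'(V_A,v)\,(\mathbf 1\{g=v\}-q_v)\big].$$

Along $K$, the right side converges to the same expression under $P$. Each $D'(\cdot,v)$ is $\mathcal F_A$-measurable, so by (3) the limit has absolute value at most $\eta$.

Now replace $g^i$ by $\tilde g^i$ in $\psi$, one index at a time. At step $i$, apply the preceding bound to the algorithm $D'$ that puts its input in position $i$, simulates the other executions in full, and outputs $D\psi$. It takes its coins from tape cells that the protocol, $f$, $q$ and $D$ do not read. In the limit, these replacements change $\mathbb E[D\psi]$ by at most $N\eta$.

After all the replacements, conditioning on Alice's views bounds $|\mathbb E[D\psi]|$ by

$$\mathbb E\Big|\sum_{v_1,\dots,v_N}\psi(f^1,v_1,\dots,f^N,v_N)\prod_iq^i_{v_i}\Big|.$$

This converges along $K$ to its value under $P^{\otimes N}$. By (3), that value is within $N\eta$ of $\mathbb E|\mathbb E[\psi\mid\mathcal F_A^{\otimes N}]|$. Let $\eta\to0$. $\square$

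*Proof of Theorem 3.1.* Fix $\tau\in(0,1)$ with $2\tau\le\tau_0$. For a set $E\subseteq\mathbb R$, write $\gamma_E(z)=\Pr[\mathcal N(\rho z,\sigma^2)\in E]$.

**Parameters.** Let $w=\tau\sigma^2/4$, and choose $H>w$ with $e^{2\rho H/\sigma^2}\ge2/\tau$. Define

$$\mathrm{Lo}=\{|z|\le w\},\quad\mathrm{Hi}=\{|z|\ge H\},\quad I_+=[1,1+w'],\quad I_-=-I_+,\quad I=I_+\cup I_-.$$

The function $\gamma_{\rm Hi}/\gamma_{\rm Lo}$ is positive, even and continuous. So we can choose $w'\in(0,1]$ such that

$$\frac{\gamma_{\rm Hi}(z)\,\gamma_{\rm Lo}(z')}{\gamma_{\rm Lo}(z)\,\gamma_{\rm Hi}(z')}\in[e^{-\tau},e^\tau]\qquad\text{for all }z,z'\in I.\tag{4}$$

The densities of $\mathcal N(\rho z,\sigma^2)$ at $u$ and at $-u$ have ratio $e^{2\rho uz/\sigma^2}$. Since $I_+\subseteq[1,2]$,

$$\frac{\gamma_{I_+}(z)}{\gamma_{I_-}(z)}\in[e^{-\tau},e^\tau]\ \text{ for }z\in\mathrm{Lo},\qquad\frac{\gamma_{I_+}(z)}{\gamma_{I_-}(z)}=\frac{\gamma_{I_-}(-z)}{\gamma_{I_+}(-z)}\ge\frac2\tau\ \text{ for }z\ge H.\tag{5}$$

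**One attempt.** Given $(f,g,N)$, Alice and Bob proceed as follows.

1. They run two blocks of $N$ executions. Alice computes the normalized sums $U_0,U_1$, and Bob computes $W_0,W_1$.
2. Alice accepts if $U_0,U_1\in I$. Bob accepts if $W_c\in\mathrm{Hi}$ and $W_{1-c}\in\mathrm{Lo}$ for some $c\in\{0,1\}$, which is then unique. Each announces only whether it accepts.
3. If both accept, Alice outputs $X_i=\operatorname{sign}U_i$ for $i=0,1$, and Bob outputs $c$ and $Y=\operatorname{sign}W_c$.

Let $\mathrm{acc}$ be the event that both accept. Put $\psi_A=(-1)^c$ and $\psi_B=X_{1-c}$ on this event, and $\psi_A=\psi_B=0$ otherwise. Under $P^{\otimes2N}$, define

$$\alpha=\Pr[\mathrm{acc}],\qquad e_0=\Pr[\mathrm{acc},\ Y\ne X_c],\qquad e_S=\mathbb E\big|\mathbb E[\psi_S\mid\mathcal F_S^{\otimes2N}]\big|\quad(S=A,B).$$

**The Gaussian experiment.** First suppose that $(U_0,W_0)$ and $(U_1,W_1)$ are independent pairs of standard normals with correlation $\rho$, and that each side sees only its own two numbers. Then $\alpha>0$. We use the fact that $|a-b|\le(\tau/2)(a+b)$ for positive $a,b$ with $a/b\in[e^{-\tau},e^\tau]$.

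When Alice accepts, the conditional mean of $\psi_A$ given her numbers is

$$\gamma_{\rm Hi}(U_0)\gamma_{\rm Lo}(U_1)-\gamma_{\rm Lo}(U_0)\gamma_{\rm Hi}(U_1).$$

The conditional probability of $\mathrm{acc}$ is the same expression with a plus sign. So (4) gives $e_A\le\tau\alpha/2$.

When Bob accepts, the conditional mean of $\psi_B$ given his numbers is

$$\gamma_I(W_c)\big(\gamma_{I_+}(W_{1-c})-\gamma_{I_-}(W_{1-c})\big).$$

Again the conditional probability of $\mathrm{acc}$ has a plus sign instead. The first part of (5) gives $e_B\le\tau\alpha/2$. The second part, applied to $W_c$, gives $e_0\le\tau\alpha/2$.

**The limit space.** Along the sequence of Lemma A.2, the quantities $\alpha,e_0,e_A,e_B$ converge to their Gaussian values. Indeed, the two blocks are conditionally independent given either side's $\sigma$-algebra. By parts 2 and 3 of the lemma, each conditional probability can be replaced by the corresponding function $\gamma$ with vanishing $L^1$ error. What remains is the expectation of a bounded, almost everywhere continuous function of $(U_0,U_1)$ or of $(W_0,W_1)$, which converges by part 1.

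We can therefore fix one triple $(f,g,N)$ with $\alpha>0$ and $e_0,e_A,e_B<\tau\alpha$.

**Real executions.** All decisions in an attempt are given by fixed finite tables of the values of $f$ and $g$, so the attempt is efficient. Its acceptance and error probabilities converge along $K$ to $\alpha$ and $e_0$. On the event $\mathrm{acc}$, the announcements are constant. By Lemma A.3, conditioned on $\mathrm{acc}$, the three quantities in Definition 2.4 are at most $\tau$ for every efficient $D$ and all large $\kappa\in K$.

The parties repeat the attempt until both accept. After $\kappa$ failures they output random values, which happens with negligible probability on $K$. Failed attempts do not help an adversary. Given the view of one accepted attempt, it can simulate the whole repeated protocol and substitute that view for the successful attempt, and this produces the correct joint distribution.

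The repeated protocol is thus a $2\tau$-weak OT on $K$, and Lemma 2.1 completes the proof. $\square$

## A.2 Proof of Theorem 3.5

The next lemma uses the tracing method of [8]. Related information bounds for federated protocols appear in [2]. We give a full proof because we may assume only the product property.

**Lemma A.4.** *Let each of $m$ parties hold at least $k$ records in $\{\pm1\}^d$, and let $s(x)$ be the sum of all records. Let $M$ be an $(\epsilon,\delta)$-DP product mechanism with $0<\epsilon\le1$ and $\delta\le\epsilon^2/(2d)$. Every estimator $\hat s=\hat s(M)$ satisfies*

$$\max_x\mathbb E\|\hat s-s(x)\|^2\ge\frac1{1440}\min\Big\{\frac{md^2}{\epsilon^2},\ m^2k^2d\Big\}.$$

*Proof.* **Case $d<30\epsilon^2$.** Make the first record of each party uniform, and fix the other records. The random records are independent given $M$. So the error is at least the sum of $\mathbb E\operatorname{Var}(b\mid M)$ over their $md$ coordinates $b$.

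Let $\nu$ be the least probability of error in guessing $b$ from $M$. Privacy gives $1-\nu\le e^\epsilon\nu+\delta$, so $\nu\ge1/8$. Also

$$\mathbb E\operatorname{Var}(b\mid M)\ge\mathbb E\big(1-|\mathbb E[b\mid M]|\big)=2\nu.$$

The error is therefore at least $md/4\ge md^2/(120\epsilon^2)$.

**Case $d\ge30\epsilon^2$.** Let $r=\min\{k,\lfloor d/(30\epsilon^2)\rfloor\}\ge1$. Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw the first $r$ records $x_{j1},\dots,x_{jr}$ of each party independently, with independent coordinates and mean $\mu$. Fix the other records, and subtract their sum from both $s$ and $\hat s$. Define

$$\Delta_j=\sum_{i\le r}(x_{ji}-\mu),\qquad t_j=\mathbb E[\Delta_j\mid M,\mu],\qquad\Delta=\sum_j\Delta_j,\qquad t=\sum_jt_j.$$

*Step 1: one party.* Condition on $\mu$. Then

$$a:=\mathbb E\|t_j\|^2=\sum_{i\le r}\mathbb E\langle t_j,x_{ji}-\mu\rangle.$$

Fix $i$, and let $x'$ be an independent copy of $x_{ji}$. Put $\zeta=\langle t_j,x_{ji}-\mu\rangle$ and $\zeta'=\langle t_j,x'-\mu\rangle$. Both have absolute value at most $4rd$. Moreover, $\mathbb E\zeta'=0$ and $\mathbb E|\zeta'|\le\sqrt a$.

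The pair $(M,x')$ has the same law as $(M',x_{ji})$, where $M'$ is the output when $x_{ji}$ is replaced by $x'$. So the laws of $\zeta$ and $\zeta'$ satisfy the $(\epsilon,\delta)$ inequality in both directions. Integrating tails gives

$$\mathbb E\zeta_+\le e^\epsilon\,\mathbb E\zeta'_++4\delta rd,\qquad\mathbb E\zeta_-\ge e^{-\epsilon}\,\mathbb E\zeta'_--4\delta rd.$$

Hence $a\le r\sinh(\epsilon)\sqrt a+8\delta r^2d$, which implies

$$a\le r^2\sinh^2\epsilon+16\delta r^2d\le10r^2\epsilon^2.$$

*Step 2: all parties.* By the product property, the parties' inputs are independent given $(M,\mu)$. For $j\ne l$, this gives $\mathbb E\langle t_j,t_l\rangle=\mathbb E\langle\Delta_j,\Delta_l\rangle=0$. Therefore

$$\mathbb E\|t\|^2\le10mr^2\epsilon^2\le mrd/3.$$

*Step 3: the error.* We have $s=\Delta+mr\mu$, and $\Delta-t$ is orthogonal to every function of $(M,\mu)$. So

$$\mathbb E\langle s-\hat s,\Delta-t\rangle=\mathbb E\|\Delta\|^2-\mathbb E\|t\|^2\ge\tfrac23mrd-\tfrac13mrd.$$

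Under the uniform prior, $\mathbb E[\mu\mid x,M]=s/(mr+2)$. Thus $\Delta-2\mu=s-(mr+2)\mu$ is orthogonal to $s-\hat s$. Subtracting, we obtain

$$\mathbb E\langle s-\hat s,2\mu-t\rangle\ge mrd/3.$$

Since $\mathbb E[t\mid\mu]=0$, we have $\mathbb E\|2\mu-t\|^2\le4d/3+10mr^2\epsilon^2$. By Cauchy–Schwarz,

$$\mathbb E\|s-\hat s\|^2\ge\frac{(mrd/3)^2}{4d/3+10mr^2\epsilon^2}\ge\min\Big\{\frac{m^2r^2d}{24},\ \frac{md^2}{180\epsilon^2}\Big\}.$$

If $r=k$, this proves the claim. Otherwise $r\ge d/(60\epsilon^2)$, and so $m^2r^2d/24\ge mrd/24\ge md^2/(1440\epsilon^2)$. $\square$

*Proof of Theorem 3.5.* Suppose io-OT does not exist. Divide the parties into $m'=\lfloor m/h\rfloor\ge2$ groups, each of size at least $h$, and regard each group as one party. The complement of a group contains at most $m-h$ of the original parties. So the new protocol is $(\epsilon,\delta)$-private on $K_0$ with one honest party. Each new party holds at least $hk$ records, and $m'\ge m/(2h)$.

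Let $s=\sqrt d\sum_iz_i$, an integer vector in $[-n,n]^d$. From the output $\theta$, compute $\hat s$ by clipping $\lambda n\sqrt d\,\theta/G$ to this cube and rounding each coordinate to the nearest integer. Clipping does not increase the error, and rounding at most doubles it. Hence

$$J(\theta)-J(\theta^*)=\frac{G^2}{2\lambda n^2d}\Big\|\frac{\lambda n\sqrt d}{G}\theta-s\Big\|^2\ge\frac{G^2}{8\lambda n^2d}\|\hat s-s\|^2.$$

The output $\hat s$ has a fixed finite range, so Theorem 3.2 applies. By Lemma A.4, there is a data set on which the expectation of the right side converges, along an infinite subset of $K_0$, to at least

$$\frac{G^2}{8\lambda n^2d}\cdot\frac1{1440}\min\Big\{\frac{md^2}{2h\epsilon^2},\ \frac{n^2d}4\Big\}\ge\frac{G^2}{46080\,\lambda}\min\Big\{\frac{md}{hn^2\epsilon^2},\ 1\Big\}.$$

Since $1/46080>10^{-5}$, this contradicts the assumed accuracy. $\square$

## A.3 Proof of Theorem 3.6

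*Proof.* Take a limit space of $\Pi$ along some $K\subseteq K_0$. For $0\le t\le R$, let $\mathcal F_S^t$ be generated by the tests that read only the view of $S$ after turn $t$. Put $p_j^t(v)=P(x_j=v\mid\mathcal F_{-j}^t)$. Each $p_j^0$ is the uniform distribution.

Apply Theorem 3.1 to the protocol stopped after turn $t$. As in the proof of Theorem 3.2, it follows that $p_j^t$ is also $\mathcal F_j^t$-measurable. Thus the history $Z^t=(p_j^i:\ j\in[m],\ i\le t)$ is $\mathcal F_{-j}^t$-measurable for every $j$. The argument for (1) gives

$$P(x=u\mid Z^t)=\prod_jp_j^t(u_j),\qquad P(x=u\mid Z^R,y)=\prod_jp_j^R(u_j).\tag{6}$$

Let $j$ be the speaker in turn $t$. For $l\ne j$, the coalition $-l$ contains $j$, so it can compute the messages of this turn from its previous view. Hence $\mathcal F_{-l}^t=\mathcal F_{-l}^{t-1}$ and $p_l^t=p_l^{t-1}$. The only new component of $Z^t$ is therefore $p_j^t$.

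By (6) and Bayes' rule, the law of $p_j^t$ given $Z^{t-1}$ and $x=u$ is its law given $Z^{t-1}$, reweighted by

$$p_j^t(u_j)\big/p_j^{t-1}(u_j).$$

The denominator is almost surely positive given $x=u$. This law depends on $u$ only through $u_j$, so party $j$ can sample $p_j^t$ from it and broadcast the result. We obtain a broadcast protocol with the same schedule, whose transcript on input $u$ has the law of $Z^R$ given $x=u$.

This transcript is $(\epsilon,\delta)$-DP, because $Z^R$ is $\mathcal F_{-j}$-measurable for every $j$. Finally, (6) shows that $y$ and $x$ are independent given $Z^R$. Sampling $y$ from its conditional law given $Z^R$ therefore produces the limiting output distribution on every input. $\square$
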